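\documentclass[12pt,fleqn,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,array}
\usepackage[english]{babel}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\examend}{\hfill $\diamond$}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\begin{document}

\title{Many-to-many assignment games with population monotonic allocation schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the characterization of assignment games with a population monotonic allocation scheme (PMAS) to two-sided markets in which agents may have many partners. We assume that a pair trades at most once and that a partner never adds more to an agent's valuation than that partner is worth alone. This covers arbitrary capacities and submodular valuations. The game has a PMAS if and only if the surplus of every pair covers the largest opportunity costs of its two members, and if and only if a single price vector is competitive in all submarkets. The test takes linear time for multiple-partners assignment games and polynomial time for gross substitutes valuations. Under gross substitutes, if a PMAS exists, then every competitive allocation extends to one, and in many-to-one markets so does every core allocation. In contrast, deciding whether a PMAS exists is coNP-hard if one agent may trade with both sides, and also if pairs may trade repeatedly, even on a tree.
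\end{abstract}

\section{Introduction}\label{intro}

The assignment game of \citet{ShapleyShubik1972} models a two-sided market with money in which nobody has more than one partner. Several standard models lift this restriction. In the job market of \citet{KelsoCrawford1982}, a firm hires a set of workers and need not value them additively. In the multiple-partners assignment game of \citet{Sotomayor1992}, agents on both sides have capacities and each pair trades at most once. In the transportation game \citep{SanchezSoriano2001}, a pair may trade repeatedly.

We ask when such markets have a population monotonic allocation scheme (PMAS). This notion, due to \citet{Sprumont1990}, requires a division of the worth of each coalition such that no member loses when others join. For one-to-one markets the answer is known. \citet{Solymosi2022} proved that an assignment game has a PMAS exactly when its surplus matrix splits into single rows, single columns and $\Gamma$-shaped blocks with a dominant corner. He also showed that in this case every core allocation extends to a PMAS and the nucleolus equals the tau-value.

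Our main result (Theorem~\ref{theo:main}) gives the answer for all two-sided markets in which a pair trades at most once and the marginal value of a partner never exceeds that partner's stand-alone value. More generally, it holds on every trading graph without triangles. For each pair $ij$ we define the largest opportunity cost $\theta_{ij}$ that $i$ can incur by taking $j$ as a partner. A PMAS exists if and only if the surplus of every pair satisfies $a_{ij}\geq\theta_{ij}+\theta_{ji}$. In that case a PMAS is generated by prices which stay competitive no matter who enters or leaves the market. With capacities, the condition can be read from the surplus matrix in linear time (Corollary~\ref{coro:capacity}), and unit capacities give back the block structure above. The results on the core and the nucleolus have counterparts in many-to-one markets with gross substitutes: if a PMAS exists, the core is a box, all its points extend to a PMAS, and the nucleolus is its centre (Theorem~\ref{theo:core}).

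We then show that two natural further extensions have no polynomial-time test unless $\mathrm{P}=\mathrm{NP}$. Existence of a PMAS is coNP-hard to decide if a multiple-partners market gets a single agent who may trade with both sides (Theorem~\ref{theo:apex}). It is also coNP-hard for transportation games on trees (Theorem~\ref{theo:transport}).

Much of the literature on markets with several partners concerns the core. \citet{Biro2018} showed that testing core membership is coNP-complete for multiple-partners assignment games, and \citet{Atay2024} study the core and the kernel of many-to-one assignment games. See \citet{Benedek2023} for a survey. \citet{Immorlica2008} proved that matching games in general do not even have approximate population monotonic schemes with a constant factor.

Besides \citet{Solymosi2022}, two papers are especially close to ours. \citet{XiaoFang2022} characterized the one-to-one matching games on arbitrary graphs that have a PMAS: each component must be a double star whose centres form a dominant pair. Our condition generalizes their dominant pairs and Solymosi's dominant corners, and our necessity argument extends their use of two overlapping three-player coalitions. \citet{KumabeMaehara2020} showed that convexity, which is sufficient for a PMAS, can be recognized in polynomial time for $b$-matching games, that is, for multiple-partners games on arbitrary graphs. Xiao and Fang named these games as a direction for further work on population monotonicity. Corollary~\ref{coro:capacity} settles the triangle-free case, and Theorem~\ref{theo:apex} shows that the general case is hard.

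Section~\ref{prelims} fixes notation and recalls the one-to-one result. Section~\ref{model} introduces the markets, opportunity costs and prices. The characterization is proved in Section~\ref{mainresult} and applied to the core and the nucleolus in Section~\ref{core}. Section~\ref{hardness} contains the hardness results, and Section~\ref{conclusion} lists some open questions.

\section{Preliminaries}\label{prelims}

A \emph{game} $(N,w)$ consists of a finite set of players $N$ and a function $w:2^N\to\mathbb{R}$ with $w(\emptyset)=0$. It is \emph{monotonic} if $w(S)\leq w(T)$ whenever $S\subseteq T$. Player $i$ is a \emph{veto player} if $w(S)=0$ whenever $i\notin S$, and a \emph{null player} if $w(S\cup\{i\})=w(S)$ for all $S$. We write $x(S)=\sum_{i\in S}x_i$ and $\alpha^+=\max\{\alpha,0\}$, and $\ind{\cdot}$ is the indicator of a condition. The \emph{core} is the set of $x\in\mathbb{R}^N$ with $x(N)=w(N)$ and $x(S)\geq w(S)$ for all $S$. A real set function $g$ is \emph{submodular} if, for each $j$, the increment $g(T\cup\{j\})-g(T)$ is nonincreasing in the set $T\not\ni j$.

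\begin{definition}[\citealp{Sprumont1990}]
A \emph{PMAS} of $(N,w)$ is a family of vectors $x^S\in\mathbb{R}^S$, $\emptyset\neq S\subseteq N$, such that
\begin{enumerate}
\item $x^S(S)=w(S)$ for all $S$;
\item $x^S_i\leq x^T_i$ whenever $i\in S\subseteq T$.
\end{enumerate}
A game with a PMAS is \emph{PMAS-admissible}. A vector is \emph{PMAS-extendable} if it equals $x^N$ for some PMAS.
\end{definition}

Every PMAS-extendable vector lies in the core. As \citet{Sprumont1990} noted, a sum of monotonic games with veto players is PMAS-admissible: in each summand, give everything to one fixed veto player.

The following is the result we generalize. A nonnegative matrix with at least two rows and two columns is \emph{$\Gamma$-shaped} if its positive entries are exactly those of its first row and first column. Its corner is \emph{dominant} if $a_{11}\geq a_{1l}+a_{k1}$ for all $k,l\geq2$.

\begin{theorem}[\citealp{Solymosi2022}]\label{theo:known}
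An assignment game is PMAS-admissible if and only if its matrix, after deleting zero rows and columns and permuting the others, is block-diagonal, each block being a single row, a single column, or $\Gamma$-shaped with a dominant corner. In that case every core allocation is PMAS-extendable, and the nucleolus equals the tau-value.
\end{theorem}

The first assertion also follows from \citet{XiaoFang2022}. Our proofs do not use Theorem~\ref{theo:known}. They do use a standard bound.

\begin{lemma}\label{lemma:marginal}
In a PMAS, $x^S_i\leq w(T)-w(T\setminus\{i\})$ whenever $i\in S\subseteq T$.
\end{lemma}
\begin{proof}
We have $x^S_i\leq x^T_i=w(T)-x^T(T\setminus\{i\})$, and $x^T(T\setminus\{i\})\geq w(T\setminus\{i\})$ by the two conditions of the definition.
\end{proof}

\section{Partnership games}\label{model}

Let $(N,E)$ be a simple graph whose edges are the pairs that can trade. We write $N_i$ for the set of neighbours of $i$, and $E(S)$ for the set of edges with both ends in $S$. For $F\subseteq E$, let $F_i=\{j:ij\in F\}$.

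\begin{definition}\label{def:market}
A \emph{market} on $(N,E)$ specifies a \emph{surplus} $a_{ij}=a_{ji}>0$ for each $ij\in E$, and a \emph{congestion cost} $c_i:2^{N_i}\to[0,\infty]$ for each $i\in N$. Each $c_i$ is nondecreasing and vanishes on sets with at most one element. With $a(F)=\sum_{ij\in F}a_{ij}$, the induced \emph{partnership game} is
\[
w(S)=\max_{F\subseteq E(S)}V(F),\qquad\text{where}\quad V(F)=a(F)-\sum_{i\in N}c_i(F_i).
\]
The market is \emph{two-sided} if $N$ is partitioned into row players $I$ and column players $J$ so that each edge joins $I$ to $J$.
\end{definition}

We say that $i$ has \emph{capacity} $b_i$, a positive integer, if $c_i(T)=0$ for $|T|\leq b_i$ and $c_i(T)=\infty$ otherwise. If all players have capacities, $w$ is a \emph{$b$-matching game}. Its two-sided case is the \emph{multiple-partners assignment game}, where the edges are the positive entries of the surplus matrix. If in addition all capacities are one, $w$ is an \emph{assignment game}.

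Definition~\ref{def:market} also covers nonadditive preferences. Suppose each $i$ has a valuation $f_i:2^{N_i}\to\mathbb{R}\cup\{-\infty\}$, finite on singletons and with $f_i(\emptyset)=0$, and that a coalition maximizes $\sum_i f_i(F_i)$. Assume that
\begin{equation}\label{eq:standalone}
f_i(T\cup\{j\})\leq f_i(T)+f_i(\{j\})\qquad\text{for all }T\subseteq N_i,\ j\in N_i\setminus T,
\end{equation}
as is the case for submodular valuations. Put $a_{ij}=f_i(\{j\})+f_j(\{i\})$ and $c_i(T)=\sum_{j\in T}f_i(\{j\})-f_i(T)$. Then $V(F)=\sum_i f_i(F_i)$, and \eqref{eq:standalone} says that $c_i$ is nondecreasing. Edges with $a_{ij}\leq0$ can be deleted, since dropping them never lowers $V$.

\subsection{Opportunity costs and dominant pairs}

For $i\in N$ and $T\subseteq N_i$, let
\begin{equation}\label{eq:g}
g_i(T)=\max_{U\subseteq T}\Big(\sum_{j\in U}a_{ij}-c_i(U)\Big).
\end{equation}
If the graph has no triangle, then $T$ contains no edge, and so $g_i(T)=w(T\cup\{i\})$.

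\begin{definition}
For $ij\in E$, the \emph{opportunity cost} of $j$ to $i$ is
\begin{equation}\label{eq:theta}
\theta_{ij}=a_{ij}-\min_{T\subseteq N_i\setminus\{j\}}\big(g_i(T\cup\{j\})-g_i(T)\big).
\end{equation}
The pair $ij$ is \emph{dominant} if $a_{ij}\geq\theta_{ij}+\theta_{ji}$.
\end{definition}

The function $g_i$ is nondecreasing, and removing $j$ from a maximizer in \eqref{eq:g} loses at most $a_{ij}$. Hence $0\leq\theta_{ij}\leq a_{ij}$. If $g_i$ is submodular, then
\begin{equation}\label{eq:thetasub}
\theta_{ij}=a_{ij}-g_i(N_i)+g_i(N_i\setminus\{j\}).
\end{equation}

This applies when $f_i$ is a \emph{gross substitutes} valuation, that is, an M$^\natural$-concave function \citep{FujishigeYang2003}. Such functions are submodular and can be maximized greedily with polynomially many evaluations. Their class is closed under restriction, convolution and the addition of linear functions \citep{Murota2003}. Now $g_i$ arises from $f_i$ by adding a linear function, convolving with the zero function on $2^{N_i}$, and restricting to $2^{N_i}$. So $g_i$ is submodular, and \eqref{eq:thetasub} can be computed in polynomial time from a value oracle for $f_i$.

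For capacities there is an explicit formula.

\begin{proposition}\label{prop:capacity}
Let $i$ have capacity $b_i$. Let $\lambda_i$ be the $(b_i+1)$-th largest of the numbers $a_{ij}$, $j\in N_i$, counted with multiplicity, and let $\lambda_i=0$ if $|N_i|\leq b_i$. Then $g_i$ is submodular and $\theta_{ij}=\min\{a_{ij},\lambda_i\}$.
\end{proposition}
\begin{proof}
The value $g_i(T)$ is the sum of the $\min\{b_i,|T|\}$ largest surpluses of $i$ in $T$. Adding $j$ raises it by $(a_{ij}-s(T))^+$, where $s(T)$ is the $b_i$-th largest of these surpluses, or $0$ if $|T|<b_i$. Since $s$ is nondecreasing, $g_i$ is submodular and $\theta_{ij}=\min\{a_{ij},s(N_i\setminus\{j\})\}$. Finally, $s(N_i\setminus\{j\})\geq\lambda_i$, with equality if $a_{ij}>\lambda_i$.
\end{proof}

The functions $g_i$ give a lower bound on the worth of a coalition. It is obtained by letting all players choose their partners independently and keeping the mutual choices.

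\begin{proposition}\label{prop:lower}
In any market, each $D\subseteq E$ has a subset $F$ with
\[
V(F)\geq L(D):=\sum_{i\in N}g_i(D_i)-a(D).
\]
In particular, $w(S)\geq L(D)$ whenever $D\subseteq E(S)$.
\end{proposition}
\begin{proof}
Let $U_i\subseteq D_i$ attain $g_i(D_i)$, and let $F=\{ij\in D: j\in U_i,\ i\in U_j\}$. An edge of $F$ is chosen by both of its ends, and any other edge of $D$ by at most one. Thus $\sum_i\sum_{j\in U_i}a_{ij}\leq a(D)+a(F)$. Also $c_i(F_i)\leq c_i(U_i)$, because $F_i\subseteq U_i$. Therefore
\[
\sum_{i\in N}g_i(D_i)\leq a(D)+a(F)-\sum_{i\in N}c_i(F_i)=a(D)+V(F).\qedhere
\]
\end{proof}

\subsection{Competitive prices}

Setting a price for the trade between $i$ and $j$ amounts to dividing $a_{ij}$ between them. We therefore define a \emph{price vector} $p$ as a family of real numbers $p_{ij},p_{ji}$ with $p_{ij}+p_{ji}=a_{ij}$ for each $ij\in E$, where $p_{ij}$ is the share of $i$. The best payoff of $i\in S$ at these prices, when only the members of $S$ are present, is
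\begin{equation}\label{eq:pi}
\pi^S_i(p)=\max_{U\subseteq N_i\cap S}\Big(\sum_{j\in U}p_{ij}-c_i(U)\Big).
\end{equation}
For $F\subseteq E(S)$ we have $V(F)=\sum_{i\in S}\big(\sum_{j\in F_i}p_{ij}-c_i(F_i)\big)$. Hence
\begin{equation}\label{eq:upper}
w(S)\leq\sum_{i\in S}\pi^S_i(p).
\end{equation}
Equality holds exactly when the submarket clears, that is, when there is $F\subseteq E(S)$ such that $F_i$ is a maximizer in \eqref{eq:pi} for every $i\in S$. We then call $p$ \emph{competitive in $S$}. If $p$ is competitive in $N$, we call $\pi^N(p)$ a \emph{competitive allocation}. We write $p\geq\theta$ if $p_{ij}\geq\theta_{ij}$ and $p_{ji}\geq\theta_{ji}$ for all $ij\in E$.

\section{The main characterization}\label{mainresult}

When all pairs are dominant, the upper bound \eqref{eq:upper} meets the lower bound of Proposition~\ref{prop:lower} in all coalitions at once. This is the main step in the following theorem.

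\begin{theorem}\label{theo:main}
Let $(N,w)$ be the partnership game of a two-sided market or, more generally, of a market on a triangle-free graph. These conditions are equivalent:
\begin{enumerate}
\item $w$ is PMAS-admissible;
\item every pair $ij\in E$ is dominant;
\item some price vector is competitive in every coalition;
\item $w=\sum_{i\in N}v_i$, where each $v_i$ is a monotonic game in which $i$ is a veto player and all players outside $N_i\cup\{i\}$ are null;
\item $w(S)=\sum_{i\in S}g_i(N_i\cap S)-a(E(S))$ for every $S\subseteq N$.
\end{enumerate}
Under these conditions, the vectors $\pi^S(p)$ form a PMAS for every price vector $p\geq\theta$. If in addition all $g_i$ are submodular, then the competitive allocations are exactly the vectors $\pi^N(p)$ with $p\geq\theta$, so all of them are PMAS-extendable.
\end{theorem}

\begin{proof}
For a price vector $p$ and $T\subseteq N_i$, put
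\[
\varphi_i(T)=g_i(T)-\sum_{j\in T}p_{ji}.
\]
For every $p$ we have $\sum_{i\in S}\varphi_i(N_i\cap S)=L(E(S))$, which is the right-hand side in condition~5.
\medskip

$1\Rightarrow2$.\quad Take a PMAS and an edge $ij$, and let $T$ attain the minimum in \eqref{eq:theta}. By Lemma~\ref{lemma:marginal} and the absence of triangles,
\[
x^{\{i,j\}}_j\leq w(T\cup\{i,j\})-w(T\cup\{i\})=g_i(T\cup\{j\})-g_i(T)=a_{ij}-\theta_{ij}.
\]
Since $w(\{i,j\})=a_{ij}$, this gives
\begin{equation}\label{eq:forced}
x^{\{i,j\}}_i\geq\theta_{ij}.
\end{equation}
Adding the same inequality for $j$ yields $a_{ij}\geq\theta_{ij}+\theta_{ji}$.
\medskip

$2\Rightarrow3,4,5$.\quad By dominance there is a price vector $p\geq\theta$. Fix any such $p$. Then $p_{ji}\leq a_{ij}-\theta_{ij}$, so $\varphi_i$ is nondecreasing by \eqref{eq:theta}. For $U\subseteq N_i\cap S$ we get
\[
\sum_{j\in U}p_{ij}-c_i(U)=\sum_{j\in U}a_{ij}-c_i(U)-\sum_{j\in U}p_{ji}\leq\varphi_i(U)\leq\varphi_i(N_i\cap S).
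\]
Thus $\pi^S_i(p)\leq\varphi_i(N_i\cap S)$. By \eqref{eq:upper} and Proposition~\ref{prop:lower},
\[
w(S)\leq\sum_{i\in S}\pi^S_i(p)\leq\sum_{i\in S}\varphi_i(N_i\cap S)=L(E(S))\leq w(S).
\]
Equality holds throughout. This proves conditions 3 and 5, and shows that
\begin{equation}\label{eq:scheme}
\pi^S_i(p)=g_i(N_i\cap S)-\sum_{j\in N_i\cap S}p_{ji}\qquad(i\in S\subseteq N).
\end{equation}
For condition~4, let $v_i(S)=\ind{i\in S}\,\varphi_i(N_i\cap S)$. This game is monotonic because $\varphi_i$ is nondecreasing and $\varphi_i(\emptyset)=0$.
\medskip

$3\Rightarrow1$.\quad The payoff $\pi^S_i(p)$ is nondecreasing in $S$ by its definition. If $p$ is competitive in every $S$, these payoffs add up to $w(S)$, so they form a PMAS. Under condition~2, this applies to every $p\geq\theta$ by the previous step.
\medskip

$4\Rightarrow1$.\quad This is Sprumont's observation recalled in Section~\ref{prelims}.
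\medskip

$5\Rightarrow2$.\quad Let $T\subseteq N_i\setminus\{j\}$ and $T'\subseteq N_j\setminus\{i\}$ attain the minima defining $\theta_{ij}$ and $\theta_{ji}$, and let $S=T\cup T'\cup\{i,j\}$. As $i$ and $j$ have no common neighbour, $N_i\cap S=T\cup\{j\}$ and $N_j\cap S=T'\cup\{i\}$. Condition~5 and Proposition~\ref{prop:lower} give
\begin{align*}
L(E(S))=w(S)&\geq L(E(S)\setminus\{ij\})\\
&=L(E(S))-(a_{ij}-\theta_{ij})-(a_{ij}-\theta_{ji})+a_{ij}.
\end{align*}
So $ij$ is dominant. This completes the proof of the equivalence.
\medskip

Suppose now that the conditions hold and all $g_i$ are submodular. We have seen that each $p\geq\theta$ is competitive in $N$. Conversely, let $p$ be competitive in $N$ and let $x=\pi^N(p)$.

We may assume $p\geq0$. Indeed, if $p_{ij}<0$, replace $(p_{ij},p_{ji})$ by $(0,a_{ij})$. This does not raise $\pi^N_j$, since the share of $j$ falls. Nor does it raise $\pi^N_i$: at share zero, $i$ has a maximizer without $j$, because $c_i$ is nondecreasing. By \eqref{eq:upper}, no payoff can have fallen either.

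Since $p\geq0$, using a maximizer for $g_i(T)$ in \eqref{eq:pi} shows that $x_i\geq\varphi_i(T)$ for all $T\subseteq N_i$. By condition~5, $\sum_i\varphi_i(N_i)=w(N)=x(N)$. Hence $\varphi_i(N_i)=x_i\geq\varphi_i(N_i\setminus\{j\})$ for all $i$ and $j\in N_i$. By \eqref{eq:thetasub}, this says that $p_{ji}\leq a_{ij}-\theta_{ij}$. So $p\geq\theta$.
\end{proof}

\begin{corollary}\label{coro:capacity}
Let the graph be triangle-free.
\begin{enumerate}
\item A $b$-matching game on it, in particular a multiple-partners assignment game, is PMAS-admissible if and only if
\begin{equation}\label{eq:matrix}
a_{ij}\geq\lambda_i+\lambda_j\quad\text{for every }ij\in E\text{ with }|N_i|>b_i\text{ and }|N_j|>b_j.
\end{equation}
This can be tested with $O(|N|+|E|)$ arithmetic operations and comparisons.
\item For gross substitutes valuations given by value oracles, PMAS-admissibility can be tested in polynomial time.
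\end{enumerate}
In both cases, if the game is PMAS-admissible, then every competitive allocation is PMAS-extendable.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:capacity}, dominance means $\min\{a_{ij},\lambda_i\}+\min\{a_{ij},\lambda_j\}\leq a_{ij}$. This always holds if $\lambda_i=0$ or $\lambda_j=0$. If both are positive, it forces both minima to be smaller than $a_{ij}$, and so it is equivalent to $a_{ij}\geq\lambda_i+\lambda_j$. Each $\lambda_i$ is found by linear-time selection. The other claims follow from Theorem~\ref{theo:main}, the submodularity of the $g_i$, and the remarks after \eqref{eq:thetasub}.
\end{proof}

To recover the matrix condition of Theorem~\ref{theo:known}, take a two-sided market with unit capacities. By \eqref{eq:matrix}, an edge between two players of degree at least two must be the unique heaviest edge at both ends. Hence a connected component contains at most two such players. With at most one, it is a single row or column. With two, it is $\Gamma$-shaped, and \eqref{eq:matrix} says that its corner is dominant. Larger capacities allow many more shapes.

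\begin{example}
Let all six players have capacity two, and let the surplus matrix be
\[
\begin{array}{c|ccc|}
 & 4 & 5 & 6\\ \hline
1 & \alpha & \alpha & 1\\
2 & \alpha & \alpha & 1\\
3 & 1 & 1 & 0\\ \hline
\end{array}
\qquad(\alpha\geq1).
\]
Here $\lambda_1=\lambda_2=\lambda_4=\lambda_5=1$ and $\lambda_3=\lambda_6=0$. A PMAS exists if and only if $\alpha\geq2$.

In fact, no bipartite graph $H$ is excluded among the players with $\lambda_i>0$. Suppose $H$ has no isolated vertex. Give its edges surplus $2$, give each vertex its degree as capacity, and attach to each vertex a new leaf with surplus $1$. Then $\lambda_i=1$ on all of $H$, and \eqref{eq:matrix} holds.
\examend
\end{example}

\section{The core and the nucleolus}\label{core}

A two-sided market is \emph{many-to-one} if every column player has capacity one. Let $J'$ be the set of column players with at least one neighbour. For $j\in J'$, fix a neighbour $i(j)$ with the largest surplus $a_{ij}$.

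We need one property of the nucleolus $\eta$ \citep{Schmeidler1969}. For a core allocation $x$ and players $k\neq l$, the number
\[
\delta_{kl}(x)=\min\{x(S)-w(S):k\in S,\ l\notin S\}
\]
is the largest amount that can be moved from $k$ to $l$ without leaving the core. If the core is nonempty, then $\eta$ lies in it and $\delta_{kl}(\eta)=\delta_{lk}(\eta)$ for all $k\neq l$ \citep{MaschlerPelegShapley1979}.

\begin{theorem}\label{theo:core}
Let $w$ be a PMAS-admissible partnership game of a many-to-one market in which $g_i$ is submodular for every row player $i$.
\begin{enumerate}
\item Every core allocation is PMAS-extendable.
\item The core consists of the vectors $x$ with $x_j=0$ for $j\in J\setminus J'$ and
\begin{align*}
&\theta_{j,i(j)}\leq x_j\leq a_{i(j),j}-\theta_{i(j),j} &&(j\in J'),\\
&x_i=g_i(N_i)-\sum_{j\in N_i:\,i(j)\neq i}a_{ij}-\sum_{j\in N_i:\,i(j)=i}x_j &&(i\in I).
\end{align*}
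\item The nucleolus gives each $j\in J'$ the midpoint of its interval.
\end{enumerate}
\end{theorem}
\begin{proof}
Core allocations are competitive, by the usual argument for job markets \citep[cf.][]{KelsoCrawford1982}. Given a core allocation $x$, set $p_{ji}=x_j$ and $p_{ij}=a_{ij}-x_j$ for each edge with $i\in I$, $j\in J$. Then $\pi^N_j(p)\leq x_j$, since $j$ has capacity one and $x_j\geq0$. For $i\in I$ and $U\subseteq N_i$,
\[
\sum_{j\in U}p_{ij}-c_i(U)\leq w(U\cup\{i\})-x(U)\leq x_i.
\]
So $\pi^N(p)\leq x$, and \eqref{eq:upper} forces equality. Thus $x$ is competitive. The functions $g_j$ of the column players are submodular by Proposition~\ref{prop:capacity}, so Claim~1 follows from Theorem~\ref{theo:main}.

Extendable vectors lie in the core, so the core is $\{\pi^N(p):p\geq\theta\}$. If $i\in N_j$ and $i\neq i(j)$, then $\theta_{ji}=a_{ij}$ by Proposition~\ref{prop:capacity}. Hence $p\geq\theta$ forces $p_{ji}=a_{ij}$ and $p_{ij}=0$. The remaining shares $p_{j,i(j)}$ range independently over the intervals in Claim~2. Formula \eqref{eq:scheme} gives $x_j=p_{j,i(j)}$ and the stated value of $x_i$.

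By Claim~2, $\delta_{j,i(j)}(x)$ and $\delta_{i(j),j}(x)$ are the distances from $x_j$ to the two ends of its interval. They are equal at the nucleolus, which proves Claim~3.
\end{proof}

So the nucleolus is the average of the best and the worst core allocation for the column players. In an assignment game this average is the tau-value \citep{NunezRafels2002}, and we recover the rest of Theorem~\ref{theo:known}. For a single row player, Claims 2 and 3 are known properties of big boss games \citep{Muto1988}.

Claim~1 can fail if either hypothesis on the market is dropped.

\begin{example}[Several partners on both sides]
Let $I=\{1,2\}$ and $J=\{3,4\}$, let all four surpluses be $1$, and let $b_1=1$ and $b_2=b_3=b_4=2$. The game has a PMAS by Corollary~\ref{coro:capacity}. We have $w(N)=3$ and $w(S)\leq|S|-1$ for nonempty $S$, so $(0,1,1,1)$ is in the core. But by \eqref{eq:forced}, every PMAS has $x^N_1\geq x^{\{1,3\}}_1\geq\theta_{13}=1$.
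\examend
\end{example}

\begin{example}[A row player whose $g_i$ is not submodular]
This is a variant of Example~4 of \citet{Solymosi2022}. Let $I=\{1\}$ and $J=\{2,3,4\}$, let all three surpluses be $2$, and let $c_1(T)=2$ for $|T|\geq2$. Player~1 is a veto player, so a PMAS exists. With one, two or three column players he obtains $2$, $2$ or $4$. The vector $(1,1,1,1)$ is in the core, and it is the competitive allocation at equal shares. An extension would have $x^{\{1,j\}}=(1,1)$ for each $j\in J$. It would then pay at least $3$ to the coalition $\{1,2,3\}$, which is worth $2$.
\examend
\end{example}

\section{Triangles and repeated trades}\label{hardness}

Corollary~\ref{coro:capacity} assumes that the graph has no triangle and that a pair trades at most once. We show that the recognition problem becomes hard when either assumption is removed.

\subsection{One player who trades with both sides}

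\begin{theorem}\label{theo:apex}
Deciding whether a $b$-matching game is PMAS-admissible is coNP-hard. This holds even if all surpluses are $1$ or $2$ and the graph becomes bipartite when one player is deleted.
\end{theorem}
\begin{proof}
A set of vertices of a graph $H$ is \emph{dominating} if every other vertex has a neighbour in it. Let $\gamma$ be the least size of such a set. Deciding whether $\gamma\leq k$ is NP-complete for bipartite $H$ \citep{Bertossi1984}. Adjusting $k$, we may assume that $H$ has no isolated vertex and that one of its components is a single edge $yy'$. Let $X$ be the vertex set of $H$ and $n=|X|$. Since $\gamma\leq n-1$, we may also assume $k\leq n-2$.

Give each edge of $H$ surplus $2$, and give each $i\in X$ its degree in $H$ as capacity $b_i$. Add a player $z$ with capacity $b_z=n-k-1$, joined to every vertex of $X$ with surplus $1$. We show that this game has a PMAS if and only if $\gamma>k$.

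For $R\subseteq X$, let $e(R)$ be the number of edges of $H$ inside $R$. Let $\partial R$ be the set of vertices of $R$ with a neighbour in $X\setminus R$. Then
\begin{equation}\label{eq:apex}
w(R)=2e(R),\qquad w(R\cup\{z\})=2e(R)+\min\{b_z,|\partial R|\}.
\end{equation}
Indeed, an unused edge $ij$ of $H$ inside $R$ can be added without loss, after dropping $iz$ and $jz$ if they are used. Once all these edges are used, exactly the vertices of $\partial R$ have capacity left.

Suppose $\gamma>k$. The set $X\setminus\partial R$ is always dominating, so $|\partial R|\leq n-\gamma\leq b_z$. Give $z$ nothing, and put $x^S_i=\min\{b_i,|N_i\cap S|\}$ for $i\in S\cap X$. These payoffs are nondecreasing in $S$. With $R=S\cap X$, they add up to $2e(R)+\ind{z\in S}\,|\partial R|=w(S)$. So they form a PMAS.

Suppose $\gamma\leq k$. A smallest dominating set $D$ contains exactly one of $y,y'$, say $y'$. Let $R=X\setminus D$ and $R'=R\setminus\{y\}$. Then $\partial R=R$, $\partial R'=R'$, $e(R)=e(R')$ and $|R'|=n-\gamma-1\geq b_z$. By \eqref{eq:apex}, $w(R\cup\{z\})=w(R'\cup\{z\})$. Also $w(X\cup\{z\})=w(X)$, because $\partial X=\emptyset$. By Lemma~\ref{lemma:marginal}, a PMAS would pay both $y$ and $z$ at most $0$ in the coalition $\{y,z\}$, which is worth $1$. So there is no PMAS.
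\end{proof}

\subsection{Transportation games}

A \emph{transportation game} has the same data as a multiple-partners assignment game, but a pair may trade several units. Thus $w(S)$ is the maximum of $\sum_{ij\in E(S)}a_{ij}\mu_{ij}$ over nonnegative integer plans $(\mu_{ij})_{ij\in E(S)}$ with $\sum_j\mu_{ij}\leq b_i$ for all $i\in S$.

\begin{theorem}\label{theo:transport}
Deciding whether a transportation game is PMAS-admissible is coNP-hard. This holds even if the graph is a tree and the capacities are written in unary, the surpluses being written in binary.
\end{theorem}
\begin{proof}
We reduce from the following problem. Given positive integers $m$, $K$ and $\beta_1,\dots,\beta_n$ with $\sum_i\beta_i=mK$, can the $\beta_i$ be partitioned into $m$ groups of sum $K$ each? This contains \textsc{3-Partition}, so it is NP-complete for input in unary \citep{GareyJohnson1979}. Put
\begin{gather*}
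r=2m+1,\qquad \Delta=(2r+1)(2n+r),\qquad \Lambda=2\Delta+1,\\
B=\Lambda(rK-1)+\Delta,\qquad W=rB.
\end{gather*}

The tree has two \emph{hubs} $h,h'$ of capacity $B$, joined by an edge of surplus $1$. A \emph{leg} of length $\ell$ and size $\beta$ is a path $z_0z_1\dots z_\ell$ in which $z_0$ is a hub and the other players are new. For $k\geq1$, player $z_k$ has capacity $\Lambda\beta-k$, and the edge $z_{k-1}z_k$ has surplus $rW^k$. Attach to $h$ one leg of length $3$ and size $\beta_i$ for each $i=1,\dots,n$. Attach to $h'$ one leg of length $r$ and size $K$. All capacities lie between $1$ and $B$, and the construction has polynomial size. We show that the game has a PMAS if and only if there is no partition.
\medskip

\emph{Step 1: the worth of a coalition.}
Fix $S$ and a leg. For $0\leq k\leq\ell$, let $d_k$ be the largest $d\leq\ell-k$ with $z_{k+1},\dots,z_{k+d}\in S$. For $k\geq1$, let
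\[
q_k=\sum_{e=0}^{d_k}(-1)^e\,b_{z_{k+e}}.
\]
The capacities decrease strictly along the leg, so $1\leq q_k\leq b_{z_k}$. The \emph{load} of the leg is $q_1$ if $z_1\in S$, and $0$ otherwise. It equals
\begin{equation}\label{eq:load}
d_0/2\ \text{ if $d_0$ is even},\qquad \Lambda\beta-(d_0+1)/2\ \text{ if $d_0$ is odd}.
\end{equation}
Let $u\in\{0,1,2,3\}^n$ list the values $d_0$ of the legs at $h$, and let $t\in\{0,\dots,r\}$ be the value $d_0$ of the leg at $h'$. Let $s(u)$ and $s'(t)$ be the total loads at $h$ and at $h'$. Both are at most $\Lambda mK\leq B$. Put $G(u,t)=B-\max\{s(u),s'(t)\}$, so that $0\leq G\leq B$. We claim that
\begin{equation}\label{eq:worth}
w(S)=\sum_{\text{legs}}\ \sum_{k:\,z_{k-1},z_k\in S}rW^kq_k\;+\;\ind{h,h'\in S}\,G(u,t).
\end{equation}

Suppose a player $z$ has a single neighbour $y$, that $b_z\leq b_y$, and that no edge at $y$ has a larger surplus than $yz$. Then some optimal plan has $\mu_{yz}=b_z$. Indeed, while $\mu_{yz}<b_z$ we can raise it by one without loss, lowering another trade of $y$ by one if $y$ is saturated. We may therefore fix this trade, delete $z$, and reduce $b_y$ by $b_z$.

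Apply this rule to the graph induced by $S$, working inwards along the legs and treating the edges $z_0z_1$ last. When $z_k$ is deleted, its remaining capacity is $q_k$. The rule applies at the hubs because their leg edges all have surplus $rW\geq1$ and their total loads are at most $B$. If both hubs are in $S$, they finally trade $G(u,t)$ units. This proves \eqref{eq:worth}.
\medskip

\emph{Step 2: a PMAS exists if and only if there is a function $\psi(u,t)$ such that}
\begin{equation}\label{eq:psi}
\begin{split}
&0\leq\psi\leq G,\qquad \psi\text{ is nondecreasing in }u,\\
&G-\psi\text{ is nondecreasing in }t.
\end{split}
\end{equation}
Here vectors $u$ are ordered componentwise.

Suppose there is a PMAS. Let $U$ consist of $h$ and the players $z_1,\dots,z_{u_i}$ of its $i$-th leg, for all $i$. Let $U'$ consist of $h'$ and the players $z_1,\dots,z_t$ of its leg. By \eqref{eq:worth}, $w(U\cup U')=w(U)+w(U')+G(u,t)$. Define
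\[
\psi(u,t)=x^{U\cup U'}(U')-w(U').
\]
Then $G(u,t)-\psi(u,t)=x^{U\cup U'}(U)-w(U)$. The set $U$ depends only on $u$ and grows with it, and likewise for $U'$ and $t$. So \eqref{eq:psi} follows from the monotonicity of the payoffs.

Conversely, let $\psi$ satisfy \eqref{eq:psi}. We distribute the terms of \eqref{eq:worth}. For each leg edge $z_{k-1}z_k$ inside $S$, give $W^kd_{k-1}=W^k(d_k+1)$ to $z_{k-1}$, and give the rest,
\[
\rho_k=rW^kq_k-W^k(d_k+1),
\]
to $z_k$. The number $\rho_k$ depends on $S$ only through $d_k$. Since $d_k+1\leq r$ and $1\leq q_k\leq B$, we have $0\leq\rho_k\leq W^{k+1}$. If both hubs are in $S$, give $\psi(u,t)$ to $h'$ and the rest of $G(u,t)$ to $h$. The members of $S$ then receive
\begin{align*}
x^S_{z_k}&=W^{k+1}d_k+\ind{z_{k-1}\in S}\,\rho_k\qquad(k\geq1),\\
x^S_{h}&=W\textstyle\sum_iu_i+\ind{h'\in S}\,\big(G(u,t)-\psi(u,t)\big),\\
x^S_{h'}&=Wt+\ind{h\in S}\,\psi(u,t).
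\end{align*}
Let $S$ grow. In each line the first term cannot fall. If it rises, it rises by at least $W^{k+1}$ in the first line and by at least $W\geq B$ in the other two, which covers any fall in the second term. If it stays the same, then so does $d_k$, $u$ or $t$, respectively. The second term then cannot fall, by $\rho_k\geq0$ and \eqref{eq:psi}. So these payoffs form a PMAS.
\medskip

\emph{Step 3: chains.}
A \emph{chain} is a sequence $u^0\geq u^1\geq\dots\geq u^t$ in $\{0,1,2,3\}^n$ with $0\leq t\leq r$. Its \emph{value} is
\[
Q=G(u^0,0)+\sum_{k=1}^t\big(G(u^k,k)-G(u^k,k-1)\big).
\]
We claim that \eqref{eq:psi} has a solution if and only if $Q\geq0$ for all chains.

A solution satisfies $\psi(u^0,0)\leq G(u^0,0)$ and, for $k\geq1$,
\begin{align*}
\psi(u^k,k)-\psi(u^{k-1},k-1)&\leq\psi(u^k,k)-\psi(u^k,k-1)\\
&\leq G(u^k,k)-G(u^k,k-1).
\end{align*}
Summing gives $Q\geq\psi(u^t,t)\geq0$.

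Conversely, suppose all values are nonnegative. Let $\psi(u,t)$ be the least value of a chain $u^0\geq\dots\geq u^t$ with $u^t\geq u$. This function is nonnegative and nondecreasing in $u$. The constant chain shows that $\psi\leq G$. For $t<r$, appending $u^{t+1}=u$ to a minimizing chain shows that $\psi(u,t+1)\leq\psi(u,t)+G(u,t+1)-G(u,t)$. So \eqref{eq:psi} holds.
\medskip

\emph{Step 4: chains and partitions.}
Let $\sigma(u)$ be the sum of the $\beta_i$ with $u_i$ odd. By \eqref{eq:load}, $G(u,t)$ differs from $B-\Lambda\max\{\sigma(u),K\cdot\ind{t\text{ odd}}\}$ by at most $2n+r$. The value of a chain involves at most $2r+1$ values of $G$. Hence
\begin{equation}\label{eq:approx}
|Q-(B-\Lambda P)|\leq\Delta,\quad\text{where}\quad P=\sigma(u^0)+\sum_{k=1}^t(-1)^{k-1}\big(K-\sigma(u^k)\big)^+.
\end{equation}
The integer $P$ is at most $mK+(m+1)K=rK$. Equality holds exactly when
\begin{equation}\label{eq:tight}
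\begin{split}
&t=r,\qquad\sigma(u^0)=mK,\qquad\sigma(u^k)=0\ \text{ for odd }k,\\
&\sigma(u^k)\geq K\ \text{ for }k=2,4,\dots,2m.
\end{split}
\end{equation}

Suppose a chain satisfies \eqref{eq:tight}. For odd $k$ all entries of $u^k$ are even, so in particular $u^1_i\leq2$. If $u^k_i$ is odd for an even $k\geq2$, it therefore equals $1$, and all later values of this entry are $0$. So the $m$ sets $Y_k=\{i:u^k_i\text{ is odd}\}$, $k=2,4,\dots,2m$, are disjoint. On each of them the $\beta_i$ sum to at least $K$, and the total is $mK$. Hence these sets form a partition of the required kind.

Conversely, let $Y_2,Y_4,\dots,Y_{2m}$ be such a partition. For $i\in Y_l$, put $u^0_i=3$, $u^k_i=2$ for $1\leq k<l$, $u^l_i=1$, and $u^k_i=0$ for $l<k\leq r$. This chain satisfies \eqref{eq:tight}.

If there is no partition, every chain has $P\leq rK-1$, and \eqref{eq:approx} gives $Q\geq B-\Lambda(rK-1)-\Delta=0$. If there is one, some chain has $P=rK$, and then $Q\leq B-\Lambda rK+\Delta=-1$. By Steps 2 and 3, the game has a PMAS if and only if there is no partition.
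\end{proof}

\section{Conclusion}\label{conclusion}

The dominant corner condition for assignment games is a special case of the inequality $a_{ij}\geq\theta_{ij}+\theta_{ji}$. This inequality characterizes PMAS-admissibility for all partnership games on triangle-free graphs, and whenever it holds, fixed prices generate a PMAS. For markets with capacities, recognition takes linear time in the two-sided case with single trades. It is coNP-hard once we allow repeated trades or one player who trades with both sides.

We do not know whether the two hard problems belong to coNP. Both reductions use unbounded capacities, so the complexity under a fixed bound on the capacities is left open. It would also be useful to describe all PMAS-extendable allocations of a many-to-many market. Under gross substitutes, and when a PMAS exists, they include the competitive allocations but need not fill the core.

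\begin{thebibliography}{99}

\bibitem[Atay et~al.(2024)]{Atay2024}
Atay, A., M. N\'u\~nez, and T. Solymosi (2024). A many-to-one job market: more about the core and the competitive salaries. arXiv:2404.04847.

\bibitem[Benedek et~al.(2023)]{Benedek2023}
Benedek, M., P. Bir\'o, M. Johnson, D. Paulusma, and X. Ye (2023). The complexity of matching games: a survey. \emph{Journal of Artificial Intelligence Research}, 77. arXiv:2202.06898.

\bibitem[Bertossi(1984)]{Bertossi1984}
Bertossi, A.~A. (1984). Dominating sets for split and bipartite graphs. \emph{Information Processing Letters}, 19, 37--40.

\bibitem[Bir\'o et~al.(2018)]{Biro2018}
Bir\'o, P., W. Kern, D. Paulusma, and P. Wojuteczky (2018). The stable fixtures problem with payments. \emph{Games and Economic Behavior}, 108, 245--268.

\bibitem[Fujishige and Yang(2003)]{FujishigeYang2003}
Fujishige, S. and Z. Yang (2003). A note on Kelso and Crawford's gross substitutes condition. \emph{Mathematics of Operations Research}, 28, 463--469.

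\bibitem[Garey and Johnson(1979)]{GareyJohnson1979}
Garey, M.~R. and D.~S. Johnson (1979). \emph{Computers and Intractability}. Freeman.

\bibitem[Immorlica et~al.(2008)]{Immorlica2008}
Immorlica, N., M. Mahdian, and V.~S. Mirrokni (2008). Limitations of cross-monotonic cost-sharing schemes. \emph{ACM Transactions on Algorithms}, 4(2).

\bibitem[Kelso and Crawford(1982)]{KelsoCrawford1982}
Kelso, A.~S. and V.~P. Crawford (1982). Job matching, coalition formation, and gross substitutes. \emph{Econometrica}, 50, 1483--1504.

\bibitem[Kumabe and Maehara(2020)]{KumabeMaehara2020}
Kumabe, S. and T. Maehara (2020). Convexity of $b$-matching games. In \emph{Proceedings of IJCAI 2020}, 261--267.

\bibitem[Maschler et~al.(1979)]{MaschlerPelegShapley1979}
Maschler, M., B. Peleg, and L.~S. Shapley (1979). Geometric properties of the kernel, nucleolus, and related solution concepts. \emph{Mathematics of Operations Research}, 4, 303--338.

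\bibitem[Murota(2003)]{Murota2003}
Murota, K. (2003). \emph{Discrete Convex Analysis}. SIAM.

\bibitem[Muto et~al.(1988)]{Muto1988}
Muto, S., M. Nakayama, J. Potters, and S. Tijs (1988). On big boss games. \emph{Economic Studies Quarterly}, 39, 303--321.

\bibitem[N\'u\~nez and Rafels(2002)]{NunezRafels2002}
N\'u\~nez, M. and C. Rafels (2002). The assignment game: the $\tau$-value. \emph{International Journal of Game Theory}, 31, 411--422.

\bibitem[S\'anchez-Soriano et~al.(2001)]{SanchezSoriano2001}
S\'anchez-Soriano, J., M.~A. L\'opez, and I. Garc\'ia-Jurado (2001). On the core of transportation games. \emph{Mathematical Social Sciences}, 41, 215--225.

\bibitem[Schmeidler(1969)]{Schmeidler1969}
Schmeidler, D. (1969). The nucleolus of a characteristic function game. \emph{SIAM Journal on Applied Mathematics}, 17, 1163--1170.

\bibitem[Shapley and Shubik(1972)]{ShapleyShubik1972}
Shapley, L.~S. and M. Shubik (1972). The assignment game I: the core. \emph{International Journal of Game Theory}, 1, 111--130.

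\bibitem[Solymosi(2022)]{Solymosi2022}
Solymosi, T. (2022). Assignment games with population monotonic allocation schemes. arXiv:2210.17373.

\bibitem[Sotomayor(1992)]{Sotomayor1992}
Sotomayor, M. (1992). The multiple partners game. In M. Majumdar (ed.), \emph{Equilibrium and Dynamics: Essays in Honour of David Gale}. Macmillan.

\bibitem[Sprumont(1990)]{Sprumont1990}
Sprumont, Y. (1990). Population monotonic allocation schemes for cooperative games with transferable utility. \emph{Games and Economic Behavior}, 2, 378--394.

\bibitem[Xiao and Fang(2022)]{XiaoFang2022}
Xiao, H. and Q. Fang (2022). Population monotonicity in matching games. \emph{Journal of Combinatorial Optimization}, 43. arXiv:2105.00621.

\end{thebibliography}
\end{document}
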